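# Angular halfspace depth of many points: Lower bounds for semialgebraic lookup tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyckerhoff and Nagy (2025) compute the angular halfspace depth of $m$ points with respect to $n$ directions in $\mathbb R^d$ in time $O(n^{d-1}\log n+mn^{d-2}\log n)$. We ask how far the cost per point can be reduced. We study algorithms that discard candidate hemispheres in groups, by locating the point in stored semialgebraic regions of description complexity $n^{o(1)}$. Their algorithm is of this kind. Within this model, for fixed $d$ and worst-case data in general position, we prove three unconditional bounds. (i) For $d\ge10$, a table of $O(n^{d-1})$ regions needs $n^{\lfloor d/5\rfloor-1-o(1)}$ lookups per point. (ii) For an integer $1\le k\le(d-3)/6$, reducing the number of lookups to $n^{k-\varepsilon}$ takes at least $n^{d^2/(14k)}$ regions. (iii) For $d\ge6$, reducing it to $n^{o(1)}$ takes $n^{1+(d-2)\lfloor d/3\rfloor-o(1)}$ regions; for $d=6$ the resulting exponent $9$ is exact. The main tool is an arrangement of slightly tilted hyperplanes whose cells multiply integers, at the price of one dimension per digit.

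**Keywords** Angular halfspace depth · Lower bounds · Space–time tradeoff · Directional data analysis

**Mathematics Subject Classification** 68Q17 · 68U05 · 62H11

## 1 Angular halfspace depth: The price of one more point

Let $X$ consist of directions $x_1,\dots,x_n\in\mathbb S^{d-1}$. The *angular halfspace depth* (Small 1987; Liu and Singh 1992) of $z\in\mathbb S^{d-1}$ is

$$ahD(z|X)=\min_{p\in\mathbb S^{d-1}:\ p'z\ge0}F(p),\qquad F(p)=\#\{i: p'x_i\ge0\}.\tag{1}$$

In classification and visualization, this function is evaluated at many points for a single dataset. Dyckerhoff and Nagy (2025) observed that the evaluations can share work, because they all use the same function $F$. Their algorithm `C2(M)` spends time $O(n^{d-1}\log n)$ on the data and then $O(n^{d-2}\log n)$ on each point.

Each further point therefore still costs almost $1/n$ of the whole preprocessing. One might hope for much more. In the Euclidean plane, quadratic preprocessing reduces a halfspace depth query to polylogarithmic time (Miller et al. 2003). Could the cost per point be polylogarithmic on every sphere, or at least $n^{o(d)}$?

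The lower bounds we know of do not answer this. Those of Aloupis et al. (2002) for planar depth, and of Munteanu et al. (2026) for maximum halfspace discrepancy, concern a single optimization without preprocessing. Lower bounds for range searching (Erickson 1996, 2000; Afshani and Cheng 2023) do treat many queries, but their input is an explicit list of points. Encoding each listed point by its own observations leaves room for only $O(n)$ of them, and so cannot force a superlinear cost per query.

We show that the answer is negative for algorithms based on geometric lookups. With $n^{O(d)}$ stored regions, the exponent of the cost per point remains linear in $d$. To make that exponent bounded, the exponent of the number of regions must be quadratic in $d$. To our knowledge, these are the first lower bounds for preprocessed depth queries whose exponent grows with the dimension. Section 2 describes the model, and Section 3 states the results. The construction in Section 4 has two parts.

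(i) With only $n$ observations, we place $n^{\Theta(d)}$ local minima of $F$ so that their affine images approximate a prescribed algebraic configuration.

(ii) We find many points $z$ whose hemispheres narrowly miss many of these minima. Apart from a few exceptional points, a simple region can settle only a few of the near misses of each $z$.

### Notations

The dimension $d\ge3$ is fixed, and implicit constants depend only on $d$ unless stated otherwise. We write $D=d-1$ and $[B]=\{0,\dots,B-1\}$. The norm $\|\cdot\|$ is the maximum norm. Since (1) depends only on directions, a nonzero vector is identified with its direction. *General position* means that any $d$ observations are linearly independent. For a set $I$ of indices, $X_I^\perp$ is the subspace orthogonal to all $x_i$ with $i\in I$.

## 2 From algorithms to tables: The lookup model

### 2.1 Cells and regions

The hyperplanes $x_i^\perp$ cut the sphere into open *cells*, and $F$ has a constant value $F(C)$ on each cell $C$. A sufficiently small move of $p$ never increases $F(p)$. Hence

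$$ahD(z|X)=\min\{F(C): p'z>0\text{ for some }p\in C\}.$$

Call $C$ *light for $z$* if $F(C)<ahD(z|X)$. Then $p'z\le0$ throughout the closure $\overline C$. An exact algorithm has to rule out every light cell, and this is the only work for which we charge it.

**Definition 1** Let $b\ge2$. A *region of complexity $b$* is a set $R\subseteq\mathbb R^d$, closed under positive scaling, that is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$. It *excludes* a cell $C$ if for every $z\in R$ there is $p\in\overline C$ with $p'z\le0$.

- A *table* is a finite family of regions, and its *size* is their number. Its *cost at $z$* is the least number of its regions that contain $z$ and together exclude all cells light for $z$. Its *cost* is the maximum over $z$.
- A *batch cover* for a finite set $Z$ of points is a list of triples $(R_j,Z_j,\mathcal C_j)$. Here $Z_j\subseteq Z\cap R_j$, and the region $R_j$ excludes all cells in $\mathcal C_j$. Every pair $(z,C)$ with $z\in Z$ and $C$ light for $z$ must belong to some $Z_j\times\mathcal C_j$. The *weight* of the cover is $\sum_j(\#Z_j+\#\mathcal C_j)$.

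A table or cover has complexity $b$ if all its regions do.

Tables describe preprocessing followed by queries. Building the table and finding the right regions are free. Batch covers describe computations in which all points are known in advance; they are modeled on the covers of Erickson (1996). The notion of exclusion is deliberately generous: an algorithm may represent a cell by any point of its closure.

### 2.2 The algorithm `C2(M)` as a table

Let $X$ be in general position. A *vertex* is a direction orthogonal to $d-1$ observations. For each $I$ of cardinality $d-2$, the plane $X_I^\perp$ contains $O(n)$ vertices $p$. The signs of the corresponding products $p'z$ divide $\mathbb R^d$ into $O(n)$ regions of bounded complexity. The binary search of `C2(M)` locates $z$ in such a subdivision.

Every light cell has a vertex in one of these planes, and the region of $z$ for that plane excludes the cell. We obtain a table of size $O(n^{d-1})$ and cost $O(n^{d-2})$. Grouping the vertices of each plane into dyadic arcs similarly gives a batch cover of weight $O((n+m)n^{d-2}\log n)$ for $m$ points. This agrees with the running time of `C2(M)`.

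### 2.3 Larger tables

Standard tools give tables of smaller cost. We record the bound for comparison and prove it in Appendix A.

**Proposition 2** *Let $X$ be in general position, $n\ge d$, $0\le j\le d-2$ and $r=d-j$. There is a table of bounded complexity, cost at most $\binom nj$, and size $O(n^{j+1+(r-2)\lfloor(r-1)/2\rfloor})$.*

For $j=0$ this amounts to triangulating the central regions. The polytope search structure of Clarkson (1988), combined with a binary search over the depth values, then answers queries in time $O(\log^2n)$ with an extra factor $n^\varepsilon$ in storage. For $d=3,4$, cost one is attained with size $O(n^{d-1})$.

**Remark 3** The model also covers partition trees built on the vertices, since the points $z$ with $p'z\le0$ on a given simplex form a region of bounded complexity. It does not cover all algorithms. For instance, it says nothing about hashing or fast matrix multiplication. Also, the size counts all regions that an algorithm may ever use. This can exceed its memory if regions are assembled at query time.

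## 3 Lower bounds in dimension $d\ge6$

Our main result is the following tradeoff.

**Theorem 4** *Let $k,e\ge1$ be integers with $P=d-3-(3e-1)k\ge1$, and put*

$$\sigma=1+(e+1)(P-ek/2).$$

*There are constants $\gamma,c>0$, depending only on $d$, such that for all large $n$ there exist $n$ observations in general position and a set $Z$ of at least $\gamma n^\sigma$ points with the following properties, for every $b\ge2$.*

(i) *Every table of complexity $b$ and size at most $\gamma n^\sigma/b^c$ has cost at least $\gamma n^k/b^c$ at half or more of the points of $Z$.*

(ii) *Every batch cover of complexity $b$ for any $m$ points of $Z$ has weight at least $\gamma mn^k/b^c$.*

The proof is completed in Section 4.3. Suitable choices of $k$ and $e$ give the following bounds.

**Corollary 5** *Consider tables and covers of complexity $n^{o(1)}$. Each statement below holds for suitable datasets in general position and large $n$.*

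(i) *Let $d\ge10$. Tables of size $n^{d-1+o(1)}$ have cost at least $n^{\lfloor d/5\rfloor-1-o(1)}$. For every $m\le n^{d-1}$, some $m$ points need batch covers of weight at least $m\,n^{\lfloor d/5\rfloor-1-o(1)}$.*

(ii) *Let $1\le k\le(d-3)/6$ be an integer and $\varepsilon>0$. Tables of cost at most $n^{k-\varepsilon}$ have size at least $n^{d^2/(14k)}$.*

(iii) *Let $1\le a\le d/14$. Tables of size at most $n^{ad}$ have cost at least $n^{\lfloor d/(14a)\rfloor-o(1)}$.*

**Proof** For (i), take $e=1$ and $k=\lfloor d/5\rfloor-1$. Then $P\ge1$ and $\sigma=2d-5-5k\ge d$.

For (ii), write $E=e+1$ and $\kappa=d-3+9k/2$, so that $\sigma-1=E(\kappa-7kE/2)$. Since $\kappa/(7k)\ge3/2$, there is an integer $E\ge2$ within $1/2$ of $\kappa/(7k)$. For this choice,

$$\sigma-1\ge\frac{\kappa^2}{14k}-\frac{7k}{8}=\frac{(d-3+k)(d-3+8k)}{14k}\ge\frac{d^2}{14k}.$$

In particular $P>0$, and Theorem 4 applies.

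For (iii), use the same estimate with $k=\lfloor d/(14a)\rfloor$. It gives $\sigma\ge1+ad$. □

When the cost is subpolynomial, a second construction gives a larger exponent.

**Theorem 6** *Let $d\ge6$ and $\rho=1+(d-2)\lfloor d/3\rfloor$. For every $\varepsilon>0$ there is $\theta>0$ such that, for all large $n$, some dataset of $n$ observations in general position has the following property. Every table whose complexity and cost are at most $n^\theta$ has size at least $n^{\rho-\varepsilon}$.*

### Summary

Table 1 compares the exponents. With the $O(n^{d-1})$ regions of `C2(M)`, subpolynomial cost is possible for $d\le4$ and impossible for $d\ge6$. On $\mathbb S^5$, subpolynomial cost raises the exponent of the size from $5$ to exactly $9$.

**Table 1** Worst-case exponents of $n$ for tables of complexity $n^{o(1)}$

| Requirement | Quantity | Lower bound | Upper bound from Section 2 |
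|---|---|---|---|
| size $O(n^{d-1})$, $d\ge10$ | cost | $\lfloor d/5\rfloor-1$ | $d-2$ |
| size $n^{ad}$, $1\le a\le d/14$ | cost | $\lfloor d/(14a)\rfloor$ | $d-2$ |
| cost $n^{o(1)}$, $d\ge6$ | size | $1+(d-2)\lfloor d/3\rfloor$ | $1+(d-2)\lfloor(d-1)/2\rfloor$ |
| cost $n^{o(1)}$, $d=6$ | size | $9$ | $9$ |

## 4 From slabs to datasets: The construction

### 4.1 Slabs and gnomonic projection

Dyckerhoff and Nagy (2025, Theorem 3) use the gnomonic projection to turn the observations into points with signs. We apply it to the normals instead. For $u\in\mathbb R^D$, let $\tilde u$ be the direction of $(u,1)$.

A *slab* is a set $\{u:\alpha<f(u)<\alpha^*\}$, where $f$ is a nonconstant affine function and $\alpha<\alpha^*$. We associate with it the two observations $x^+,x^-$ given by

$$(u,1)'x^+=f(u)-\alpha^*,\qquad (u,1)'x^-=\alpha-f(u).\tag{2}$$

For a dataset obtained in this way, $F(\tilde u)$ is the number of slabs that miss $u$. Thus $F$ is small where many slabs overlap.

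**Definition 7** An *$\varepsilon$-realization* in $\mathbb R^D$ of a finite set $V\subset\mathbb R^r$ consists of a finite multiset of slabs, an integer $h\ge1$, and an affine map $\pi:\mathbb R^D\to\mathbb R^r$ such that:

- (R1) no point lies in more than $h$ closed slabs, and the set $A$ of points lying in exactly $h$ closed slabs is compact;
- (R2) every point of $\pi(A)$ is at distance less than $\varepsilon$ from $V$;
- (R3) for each $v\in V$, some point $u_v$ lies in $h$ open slabs and satisfies $\|\pi(u_v)-v\|<\varepsilon$.

A family $(V_K)$ is *realizable with $M$ slabs* if, for every $\varepsilon>0$ and all sufficiently large $K$, the set $V_K$ has an $\varepsilon$-realization with at most $M$ slabs.

### 4.2 Multiplication by tilting

Fix integers $e\ge1$ and $B,L,Y\ge2$. From now on, $V_K\subset\mathbb R^{3e+2}$ is the set of points

$$v(t,y,\ell)=(y^2+K\ell,\ y,yt,\dots,yt^e,\ t,t^2,\dots,t^{2e}),\tag{3}$$

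with $t\in[L]$, $y\in[Y]$ and $\ell\in[B]$. We call $\ell$ the *level*. For a polynomial $q$ of degree at most $e$, the expression $(y-q(t))^2+K\ell$ is an affine function of (3).

**Lemma 8** *Let $P,k\ge1$ be integers.*

(i) *The sets $\{(y^2+K\ell,\,y):y\in[B^P],\ \ell\in[B]\}$ are realizable with $O(B)$ slabs in dimension $D=P+1$.*

(ii) *For $L=B^k$ and $Y=B^P$, the sets $V_K$ are realizable with $O(B)$ slabs in dimension $D=P+(3e-1)k+2$.*

The idea is as follows. Write $t=\sum_iB^ia_i$ in base $B$. The hyperplanes $u_i=a$, for $a\in[B]$, let the coordinate $u_i$ hold any digit. Tilt them to $u_i=a(1+\eta B^i\phi(u))$, where $\phi$ is a linear form and $\eta$ is small. At the vertex with digits $a_i$ we get

$$\sum_iu_i-\sum_ia_i=\eta\,t\,\phi(u).$$

If one more coordinate holds the digit sum, then the product $t\phi(u)$ agrees with a single linear form at all these vertices. That form can serve as $\phi$ for the next block of coordinates.

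For small $L$, it is cheaper to use a separate copy of part (i) for each value of $t$.

**Lemma 9** *If $D\ge3e+2$ and $Y=B^{D-1}$, the sets $V_K$ are realizable in $\mathbb R^D$ with $O(BL)$ slabs.*

Both lemmas are proved in Appendix B.

### 4.3 Hard datasets

**Proposition 10** *There are constants $c_0,c$, depending only on $d$, with the following property. Suppose that $3e+2\le D$ and that the sets $V_K$ are realizable in $\mathbb R^D$ with $M\ge B$ slabs. For every $n\ge c_0M$ there are $n$ observations in general position and a set $Z$ of points with*

$$\#Z\ge\frac{B\,Y^{e+1}}{(e+1)^{e+1}L^{e(e+1)/2}}.\tag{4}$$

*Each $z\in Z$ has $L$ designated light cells, called critical. For every region $R$ of complexity $b$, all but at most $b^c$ points $z\in Z\cap R$ have at most $b^c$ of their critical cells excluded by $R$.*

The proof is in Appendix C. A point of $Z$ represents a narrow band just above the graph of an integer polynomial, and its critical cells represent the grid points on the graph. A region can exclude these cells only if an associated curve of low degree passes close to those grid points. Such a curve can follow only a few of the graphs.

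#### Complexity analysis

Put $\beta=b^c$, and call the at most $\beta$ points left out in Proposition 10 *exceptional* for $R$. If a table has size at most $\#Z/(2\beta)$, then at least half of the points of $Z$ are exceptional for none of its regions. At each of them the cost is at least $L/\beta$.

In a batch cover, the triple $(R_j,Z_j,\mathcal C_j)$ covers at most $\beta\,\#\mathcal C_j$ pairs of an exceptional point and one of its critical cells. It covers at most $\beta\,\#Z_j$ such pairs for the other points. There are $mL$ pairs to cover, so the weight is at least $mL/\beta$.

**Proof of Theorem 4** Apply Lemma 8(ii) and Proposition 10 with $B=\lfloor n/c_1\rfloor$, for a large constant $c_1$. Then $L=\Omega(n^k)$, and (4) gives $\#Z=\Omega(n^\sigma)$. The two counts above prove (i) and (ii). □

**Proof of Theorem 6** Take $e=\lfloor d/3\rfloor-1$, so that $e\ge1$ and $3e+2\le D$. Choose $\alpha\in(0,1)$ with $\alpha(\rho+e(e+1)/2)\le\varepsilon/2$. Apply Lemma 9 and Proposition 10 with $L=\lceil n^\alpha\rceil$ and $B=\lfloor n/(c_1L)\rfloor$. By (4), $\#Z=\Omega(n^{\rho-\varepsilon/2})$.

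Choose $\theta>0$ with $(c+1)\theta<\min\{\alpha,\varepsilon/2\}$. If $b\le n^\theta$, then $L/\beta>n^\theta$. A table of cost at most $n^\theta$ must therefore have size greater than $\#Z/(2\beta)$. This exceeds $n^{\rho-\varepsilon}$ for large $n$. □

### 4.4 Comparison with earlier constructions

Several ingredients have precedents. Squaring an equation to turn incidence into halfspace emptiness is used by Erickson (2000). Integer polynomials on a tall grid extend the incidence construction of Elekes (2002), and narrow polynomial bands appear in Afshani and Cheng (2023). Close pairs of oppositely signed points, which correspond to thin slabs, are a standard device in hardness proofs; see Munteanu et al. (2026). Tilting facets to obtain a projection with many vertices is the principle behind deformed products (Amenta and Ziegler 1999).

The main addition here is Lemma 8. It produces the $B^{P+k+1}$ points (3) from $O(B)$ observations, which allows the lower bound on the cost to exceed the sample size.

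### 4.5 Conclusion

For lookup tables with the preprocessing budget of `C2(M)`, the exponent $d-2$ can be improved by at most a factor $5+o(1)$ as $d\to\infty$. We have not determined the best factor. The exact size needed for subpolynomial cost is also left open for $d=5$ and $d\ge7$.

All our bounds concern worst-case data, whose coordinates may require high precision. The batch bounds become informative only when $m$ is a large power of $n$. They impose no further restriction on computing the depths of just the $n$ sample points.

## Appendix A Proof of Proposition 2

Fix $I$ with $\#I=j$ and a value $\nu\in\{0,\dots,n\}$. Let $G$ be the set of vertices in $X_I^\perp$ that belong to cells with $F(C)<\nu$. Each lies in one of the $O(n^{r-2})$ planes $X_J^\perp$ with $J\supseteq I$ and $\#J=d-2$. In a plane, the cone generated by a finite set is generated by at most four of its members. Hence

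$$\{w\in X_I^\perp: p'w\le0\text{ for all }p\in G\}\tag{5}$$

is an intersection of $O(n^{r-2})$ halfspaces. Liu et al. (2019) give the corresponding facet bound for Euclidean central regions.

Intersect (5) with each facet of a cube centered at the origin of $X_I^\perp$. A polytope of dimension at most $r-1$ with $N$ facets has a triangulation into $O(N^{\lfloor(r-1)/2\rfloor})$ simplices (Clarkson 1988). Take the cones over these simplices, together with $\{0\}$. Store their preimages under the orthogonal projection onto $X_I^\perp$. Summing over $I$ and $\nu$ gives the stated size.

If $ahD(z|X)=\nu$, then the projection of $z$ lies in (5) for every $I$. Choose one corresponding region for each $I$. Every light cell has a vertex in some $X_I^\perp$, and is excluded by the region chosen for that $I$. □

## Appendix B Proofs of Lemmas 8 and 9

**Proof of Lemma 8** We first prove (ii). Put $\eta=1/K$. Error terms involving $\eta$ refer to $\eta\to0$, and their constants may also depend on $B$.

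*Step 1: Digits.* Name the coordinates of $u\in\mathbb R^D$ as

$$u_{0,i}\ \ (i\in[P]),\qquad u_{r,i}\ \ (1\le r\le3e-1,\ i\in[k]),\qquad s_0,\ s_1.$$

Let $\Omega$ be the set of integer solutions of

$$\begin{gathered}0\le u_{r,i}\le B-1\quad(r\ge0),\qquad u_{r,i}=u_{1,i}\quad(r\ge2),\\ s_1=\sum_iu_{1,i},\qquad 0\le\sum_iu_{0,i}-s_0\le B-1.\end{gathered}\tag{6}$$

Define $\hat t=\sum_iB^iu_{1,i}$ and $\hat y=\sum_iB^iu_{0,i}$. The map $u\mapsto(\hat t,\hat y,\sum_iu_{0,i}-s_0)$ is a bijection from $\Omega$ onto the triples $(t,y,\ell)$. All coordinates of points of $\Omega$ lie in $[-DB,DB]$.

*Step 2: Linear forms.* Put $\eta_0=\eta$ and $\eta_r=\eta^r$ for $r\ge1$. The outputs of the blocks are

$$o_0=\frac{\sum_iu_{0,i}-s_0}{\eta},\qquad o_r=\frac{\sum_iu_{r,i}-s_1}{\eta_r}\quad(r\ge1).$$

Their inputs are $\phi_0=\phi_{2e}=\hat y$, $\phi_1=\hat t$, and $\phi_r=o_{r-1}$ for all other $r$. Each form $\eta_r\phi_r$ has coefficients $O(\eta)$.

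*Step 3: Slabs.* For every coordinate and every integer label $a$ with $|a|\le DB$, take one *thin* slab. These slabs are

$$|u_{r,i}-a(1+B^i\eta_r\phi_r(u))|<\eta^{3e},\qquad |s_0-a|<\eta^{3e},\qquad |s_1-a|<\eta^{3e}.\tag{7}$$

Let $W=D(2DB+1)+1$, which exceeds their number.

Write (6) as $J\le2D$ conditions $\alpha_j\le f_j(u)\le\alpha_j^*$, with integer coefficients and bounds. Add $W$ copies of each *heavy* slab $\alpha_j-1/4<f_j(u)<\alpha_j^*+1/4$. There are $O(B)$ slabs in total. Put $h=JW+D$.

*Step 4: Points of maximal overlap.* The closed heavy slabs intersect in a bounded polytope $\Pi$ that does not depend on $\eta$. A point outside $\Pi$ lies in fewer than $JW$ closed slabs.

Inside $\Pi$, membership in a closed thin slab with label $a$ forces the corresponding coordinate to be $a+O(\eta)$. For small $\eta$, a point of $\Pi$ therefore lies in at most one closed thin slab per coordinate. This proves (R1).

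Each $u\in A$ has an integer vector $a$ of labels, and $u=a+O(\eta)$. The integer $f_j(a)$ is within $1/4+O(\eta)$ of $[\alpha_j,\alpha_j^*]$, so $a\in\Omega$.

Conversely, let $a\in\Omega$. The central hyperplanes of the thin slabs with these labels form a linear system with matrix $I+O(\eta)$. Its solution is $a+O(\eta)$, and it lies in $h$ open slabs.

*Step 5: Reading the products.* Let $u\in A$ have labels corresponding to $(t,y,\ell)$. Then $\hat t=t+O(\eta)$ and $\hat y=y+O(\eta)$. Summing the closed versions of (7) over a block $r\ge1$ gives

$$\sum_iu_{r,i}-s_1=\eta_r\,t\,\phi_r(u)+O(\eta^{3e}).$$

Since $r\le3e-1$, we get $o_r=t\phi_r+O(\eta)$. By induction,

$$o_r=t^{r+1}+O(\eta)\quad(1\le r<2e),\qquad o_{2e+j}=yt^{j+1}+O(\eta)\quad(0\le j<e).$$

The same summation over block $0$ gives

$$o_0=K\ell+y\hat y+O(\eta)=K\ell+y^2+O(\eta).$$

Thus $\pi=(o_0,\hat y,o_{2e},\dots,o_{3e-1},\hat t,o_1,\dots,o_{2e-1})$ satisfies $\pi(u)=v(t,y,\ell)+O(\eta)$. Together with Step 4, this proves (R2) and (R3).

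For (i), use the same argument with only the coordinates $u_{0,i}$ and $s_0$, and with $\pi=(o_0,\hat y)$. □

**Proof of Lemma 9** Apply Lemma 8(i) with $P=D-1$ and accuracy $\varepsilon/(2L^e)$. Denote the resulting objects by $\mathcal S$ (the slabs), $h$, $A$ and $(o,\hat y)$. For $t\in[L]$, define an affine map into $\mathbb R^{D-1}$ by

$$\chi_t=(o,\ \hat y,t\hat y,\dots,t^e\hat y,\ t^2,\dots,t^{2e},\ 0,\dots,0).$$

There is room for these coordinates because $3e+1\le D-1$.

Choose an affine map $\psi_t$ within $\varepsilon/2$ of $\chi_t$ on $A$, such that its linear part has a one-dimensional kernel parallel to none of the slabs. Such maps are dense, since we only require finitely many nonzero polynomials in their coefficients not to vanish. Choose $\Gamma$ with $\|\psi_t\|<\Gamma$ on $A$ for every $t$.

Consider the points $u$ that lie in some closed slab of $\mathcal S$ and satisfy $\|\psi_t(u)\|\le\Gamma$. By the choice of the kernel they form a bounded set, and this set contains $A$. Take a linear form $g_t$ that is nonzero on the kernel. Scale it so that $|g_t|<\min\{\varepsilon,1/2\}$ on this set. Then

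$$\Psi_t(u)=(\psi_t(u),\ t+g_t(u))$$

is an affine bijection of $\mathbb R^D$.

Take the images of $\mathcal S$ under all the maps $\Psi_t$. Add $W=L\,\#\mathcal S+1$ copies of each slab $|u_i|<\Gamma$, for $1\le i\le D-1$. The total is $O(BL)$.

A point outside the closed prism defined by the added slabs lies in fewer than $(D-1)W$ closed slabs. Inside the prism, a point of a closed slab from copy $t$ has its last coordinate at distance less than $1/2$ from $t$. Different copies are therefore disjoint there.

The maximal overlap is thus $(D-1)W+h$, and it is attained exactly on $\bigcup_t\Psi_t(A)$. The images of the points in (R3) attain it with open slabs. Finally, let $\pi$ delete the padding coordinates and arrange the others as in (3). Every coordinate then has error less than $\varepsilon$. □

## Appendix C Proof of Proposition 10

*Step 1: The width of the bands.* By a *curve of degree at most $g$* we mean the zero set of a nonzero bivariate polynomial of degree at most $g$. There is $\delta\in(0,1/4]$ with the following property, for every $g$ and every $E\subseteq[L]\times[Y]$:

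> (∗) If the points of $E$ can be moved onto a curve of degree at most $g$ by vertical shifts of at most $2\delta$, then $E$ itself lies on a curve of degree at most $g$.

For $g\ge L$ the conclusion always holds, by using $L$ vertical lines. Only finitely many pairs $(g,E)$ remain. If $E$ lies on no curve of degree at most $g$, then the matrix evaluating the monomials of degree at most $g$ on $E$ has full column rank. Small shifts preserve this rank, which proves (∗).

*Step 2: The query points.* Let $\mathcal P$ be the set of polynomials $q(t)=\sum_{j=0}^ea_jt^j$ with real coefficients in $[0,Y]$. Let $\mathcal Q$ consist of those with integer coefficients satisfying $0\le a_j<Y/((e+1)L^j)$. Each $q\in\mathcal Q$ maps $[L]$ into $[Y]$, and $q+2\delta\in\mathcal P$.

Write $w_0$ for the first coordinate of $w\in\mathbb R^{3e+2}$. Expand $2yq(t)-q(t)^2$ and replace each nonconstant monomial by its coordinate in (3). This gives an affine function $G_q(w)$ that does not involve $w_0$. For $q\in\mathcal P$ and $\lambda\in[B]$, put

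$$\Lambda_{q,\lambda}(w)=\delta^2+K\lambda-w_0+G_q(w).$$

Let $H=YL^{2e}+1$. By compactness of $\mathcal P$, there is $\Gamma\ge1$, independent of $K$, with two properties. All the functions $\Lambda_{q,\lambda}$ are $\Gamma$-Lipschitz. Moreover, $|G_q(w)|+1\le\Gamma$ whenever $|w_i|\le H$ for all $i\ge1$.

Put $\varepsilon=\delta^2/\Gamma$. Choose $K>2(\Gamma+Y^2+1)$ such that $V_K$ has an $\varepsilon$-realization with $M_0\le M$ slabs. Since $A$ is compact and $3e+2\le D$, we may perturb $\pi$ slightly and assume that it is onto. Define $z(q,\lambda)\in\mathbb R^d$ by

$$(u,1)'z(q,\lambda)=\Lambda_{q,\lambda}(\pi(u)).$$

Its coordinates have degree at most two in the coefficients of $q$.

For $v=v(t,y,\ell)$, let $U_v=\{\tilde u:\|\pi(u)-v\|<\varepsilon\}$. These open subsets of the sphere are disjoint, because distinct points of $V_K$ are at distance at least one. For $\tilde u\in U_v$, the Lipschitz bound gives

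$$0<(u,1)'z(q,\lambda)+(y-q(t))^2-K(\lambda-\ell)<2\delta^2.\tag{8}$$

Set

$$Z=\{z(q+2\delta,\lambda):q\in\mathcal Q,\ \lambda\in[B]\}.$$

Since $\pi$ is onto and the coefficient of $w_0$ is $-1$, the direction of $z(q,\lambda)$ determines $\Lambda_{q,\lambda}$, and hence $q$ and $\lambda$. So $\#Z=B\,\#\mathcal Q$, which proves (4).

*Step 3: The observations.* To the $M_0$ slabs of the realization, add:

- the *level* slabs $(j-\tfrac12)K<\pi_0(u)<BK$, for $j\in[B]$;
- $W=M+B+1$ copies of each of the *heavy* slabs $|\pi_i(u)|<H$, for $i\ge1$, and $|u_i|<\Gamma^*$, for $1\le i\le D$.

Here $\Gamma^*$ is so large that $\|u\|<\Gamma^*$ on $A$. Convert all slabs into observations by (2). There are $O(M)$ of them. Add copies of $(0,\dots,0,-1)$ until there are $n$; these do not affect $F(\tilde u)$.

If $v$ has level $\ell$, then $u_v$ lies in $h$ slabs of the realization, in the level slabs with $j\le\ell$, and in all heavy slabs. It lies in no others. Hence

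$$F(\tilde u_v)=n_\ell:=(M_0-h)+(B-1-\ell)<W.\tag{9}$$

Let $F^\circ(p)=\#\{i:p'x_i>0\}$, so that $F^\circ(\tilde u)$ counts the closed slabs missing $u$. We claim that, for $z=z(q+2\delta,\lambda)\in Z$,

$$F^\circ(p)>n_\lambda\quad\text{whenever }p'z\ge0.\tag{10}$$

Suppose that $p'z\ge0$ and $F^\circ(p)\le n_\lambda<W$. Then $p'x\le0$ for every observation from a heavy slab. In particular $|p_i|\le\Gamma^*p_d$ for all $i\le D$. Thus $p_d>0$, and $p=\tilde u$ for a point $u$ in all closed heavy slabs.

The inequality $p'z\ge0$ now gives

$$\pi_0(u)\le K\lambda+\Gamma<K(\lambda+\tfrac12).$$

So $u$ misses the $B-1-\lambda$ closed level slabs with $j>\lambda$. By (R1), it also misses at least $M_0-h$ closed slabs of the realization. These already account for $n_\lambda$ misses. Therefore $u\in A$ and $\pi_0(u)\ge K(\lambda-\tfrac12)$.

By (R2), $\tilde u\in U_{v(t,y,\ell)}$ for some triple. The two bounds on $\pi_0(u)$ force $\ell=\lambda$. Since $y-q(t)$ is an integer and $\delta\le1/4$, we have $(y-q(t)-2\delta)^2\ge4\delta^2$. Then (8) gives $p'z<0$. This contradiction proves (10).

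*Step 4: General position and critical cells.* For $v\in V_K$, define

$$I_v=\{i:\tilde u_v'x_i<0\},\qquad \Delta_v=\{p\in\mathbb S^{d-1}:p'x_i\le0\text{ for all }i\in I_v\}.$$

The set $I_v$ includes both observations of every slab containing $u_v$. Hence $\Delta_v$ consists of the directions $\tilde u$ with $u$ in a convex subset of $A$ that contains $u_v$. By (R2) and connectedness, $\Delta_v\subset U_v$.

Keep $Z$, the points $u_v$, and the sets $I_v$ and $U_v$ fixed, and perturb the observations into general position. A sufficiently small perturbation preserves three properties.

- The inequalities $\tilde u_v'x_i<0$, for $i\in I_v$, persist because they are strict.
- The inclusion $\Delta_v\subset U_v$ persists because $\max_{i\in I_v}p'x_i$ is positive on the compact complement of $U_v$.
- Statement (10) persists because the $(n_\lambda+1)$-th largest of the numbers $p'x_i$ is positive on the compact hemisphere $p'z\ge0$.

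In the perturbed arrangement, choose a cell $C_v$ whose closure contains $\tilde u_v$. Then $p'x_i<0$ on $C_v$ for all $i\in I_v$. For $v$ of level $\ell$, this and (9) give

$$F(C_v)\le n_\ell,\qquad \overline{C_v}\subset U_v.\tag{11}$$

Define the critical cells of $z(q+2\delta,\lambda)$ to be $C_{v(t,q(t),\lambda)}$, for $t\in[L]$. They are distinct, and they are light by (10) and (11).

*Step 5: What one region can exclude.* Let $R$ be a region of complexity $b$ that meets $Z$. Let $\lambda$ be the largest level among the points of $Z\cap R$, and fix such a point $z$ of level $\lambda$.

Since $K>Y^2$, relations (8) and (11) show that $p'z>0$ throughout $\overline{C_v}$ whenever $v$ has level less than $\lambda$. So $R$ excludes no critical cell of a point of lower level. It remains to treat level $\lambda$.

Consider the planar set

$$\mathcal U=\{(t,q(t)):t\in\mathbb R,\ q\in\mathcal P,\ z(q,\lambda)\in R\}.$$

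It is described by an existential formula in $e+3$ variables, involving $O(b)$ polynomials of degree $O(b)$. For a fixed number of variables, quantifier elimination gives an equivalent quantifier-free formula in which the number and degrees of the polynomials are polynomially bounded in those of the input. These bounds do not depend on the real coefficients (Basu et al. 2006, Chap. 14). Taking the product of the nonzero polynomials in that formula, we find that the boundary of $\mathcal U$ lies on a curve of degree at most $g=b^{O(1)}$.

Let $E$ be the set of grid points $(t,q(t))$ for which $q\in\mathcal Q$, $z(q+2\delta,\lambda)\in R$, and $R$ excludes $C_{v(t,q(t),\lambda)}$. For $(t,y)\in E$, we have $(t,y+2\delta)\in\mathcal U$ by definition.

On the other hand, $(t,y)\notin\mathcal U$. Otherwise some $q^*\in\mathcal P$ would satisfy $q^*(t)=y$ and $z(q^*,\lambda)\in R$. By (8) and (11), $p'z(q^*,\lambda)>0$ would hold on the whole closure of $C_{v(t,y,\lambda)}$, contrary to exclusion.

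The boundary of $\mathcal U$ therefore meets the vertical segment from $(t,y)$ to $(t,y+2\delta)$, for every $(t,y)\in E$. By (∗), some nonzero polynomial $\Phi$ of degree at most $g$ vanishes on $E$.

The polynomial $\Phi(t,q(t))$ vanishes identically only if $y-q(t)$ divides $\Phi(t,y)$. This happens for at most $g$ polynomials $q$. For every other $q$, it has at most $eg$ roots. Thus, with at most $g$ exceptions, each point of $Z\cap R$ has at most $eg$ critical cells excluded by $R$. Since $b\ge2$, we have $eg\le b^c$ for a constant $c$ depending only on $d$. □
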